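\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Conf}{\mathcal{C}}
\newcommand{\conv}{\operatorname{conv}}

\title{Size of Extremal Coefficients and Limits of the Monge Ansatz for Symmetric Multi-Marginal Optimal Transport on Finite State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\footnotesize
\noindent{\bf Abstract.} We study the polytope of symmetric couplings of $N$ copies of the uniform measure on $\ell$ sites. Each coupling is a convex combination of symmetrized Dirac measures. V\"ogler showed that the smallest nonzero coefficient $m(N,\ell)$ occurring at an extreme point is at least $1/(\ell N^{\ell-1})$, and left open how far this can be improved. We prove that $m(N,\ell)\sim 2\gcd(N,\ell)/(\ell N^{\ell-1})$ whenever $\ell/N\to0$. For arbitrary $N,\ell\ge2$ we determine $m(N,\ell)$ up to a factor $O(N/\gcd(N,\ell))$; in particular, for fixed $N$ its exact order is $\ell^{-1}(N-1)^{-\ell}$. For fixed $N\ge3$ and large $\ell$, a pairwise cost can force a coefficient with this exponential rate on every optimizer. Finally, all pair-costs satisfying V\"ogler's strong repulsion condition admit a Monge optimizer if and only if $N$ is congruent to $0$, $\pm1$, $\pm2$ or (for even $\ell$) $\ell/2$ modulo $\ell$.
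\end{quote}

\section{Introduction}

Multi-marginal optimal transport (OT) asks for the cheapest joint distribution of $N$ variables with prescribed individual distributions. In electronic structure the variables are the positions of $N$ indistinguishable particles, and the cost is a sum of pair interactions \cite{BDG12,CFK13}. A discretization into $\ell$ cells of equal mass leads to the problem
\begin{equation}\label{eq:OT}
\text{Minimize }\int_{X^N}c\,d\gamma\ \text{ over symmetric }\gamma\in\mathcal P(X^N)\text{ with uniform marginals,}
\end{equation}
where $X=\{1,\dots,\ell\}$ and $N,\ell\ge2$. The admissible $\gamma$, called couplings below, form the \emph{symmetric Kantorovich polytope}.

We use the description of this polytope from \cite{FV18} and \cite[Section 2]{Vo}. Let
\[
\Conf=\{n\in\mathbb N_0^\ell:\ n_1+\dots+n_\ell=N\}
\]
be the set of \emph{configurations}. The symmetrized Dirac measure $\psi(n)$ is the uniform distribution on the tuples in $X^N$ that contain each site $i$ exactly $n_i$ times. A symmetric probability measure has a unique representation $\gamma=\sum_{n}\alpha_n\psi(n)$. We call the $\alpha_n$ its \emph{coefficients} and the numbers $x_n=\ell\alpha_n$ its \emph{weights}. With $\one=(1,\dots,1)$, the couplings correspond to the solutions of
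\begin{equation}\label{eq:marg}
\sum_{n\in\Conf}x_n\,n=N\one,\qquad x\ge0 .
\end{equation}
A coupling is extremal exactly if the configurations in its support $\{n:x_n>0\}$ are linearly independent. It is a \emph{Monge state}, that is, the symmetrization of a coupling induced by $N$ permutations of $X$, exactly if all its weights are integers \cite[Theorem 6.1]{FV18}.

For $N=2$ all extreme points are Monge states by the Birkhoff--von Neumann theorem. This fails already for $N=\ell=3$ \cite{Fr19}. How finely an extreme point can split mass is measured by
\[
m(N,\ell)=\min\{\alpha_n:\ \alpha\text{ belongs to an extremal coupling},\ \alpha_n>0\}.
\]
V\"ogler \cite[Theorem 5.1]{Vo} proved
\begin{equation}\label{eq:Vo}
m(N,\ell)\ge\frac1{\ell N^{\ell-1}}
\end{equation}
and built her support theorem for repulsive costs on this estimate. She expected it not to be sharp and proposed its improvement as a problem. Our aim is to find out how much improvement is possible. Throughout we write
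\[
q=N-1,\qquad g=\gcd(N,\ell).
\]

Exponentially small entries are known in related settings. Kravtsov \cite{Kr07} constructed a vertex of the unsymmetrized three-marginal polytope with such an entry. Building on it, Franks and Reichenbach \cite{FR21} found sets of configurations whose convex hull misses $\frac N\ell\one$ by at most $2^{-c\ell}$, for $N\ge3$, suitable multiples $\ell$ of $N$ and a constant $c>0$. For $N=3$ their bound is $2^{-\ell/3+1}$. In the other direction, Freitas, Friedland and Porta \cite{FFP12} proved a sharp bound with base $N-1$ on the solutions of homogeneous integer systems whose equations have coefficient $1$-norm at most $N$. Their extremal example is a geometric chain of equations, and we use such a chain too. Our task is to complete the chain so that \eqref{eq:marg} is very nearly satisfied, with positive weights and without losing powers of $N$.

In Section \ref{sec:lower} we prove two lower bounds on $m(N,\ell)$. Section \ref{sec:N} shows, by an arithmetic construction, that the first is asymptotically attained. For $\ell/N$ below an absolute constant,
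\begin{equation}\label{eq:main1}
m(N,\ell)=\Big(2+O\big((\ell/N)^{1/4}\big)\Big)\frac{\gcd(N,\ell)}{\ell N^{\ell-1}} .
\end{equation}
So if $N$ and $\ell$ are coprime and $\ell=o(N)$, then \eqref{eq:Vo} can asymptotically be improved by a factor $2$ and no more.

Section \ref{sec:l} treats all $N,\ell\ge2$. With an absolute constant $C$ we obtain
\begin{equation}\label{eq:main2}
\frac{\gcd(N,\ell)}{2\ell(N-1)^{\ell-1}}\le m(N,\ell)\le\frac{CN}{\ell(N-1)^{\ell-1}} .
\end{equation}
For fixed $N$ this gives the exact order, which exceeds \eqref{eq:Vo} by an exponential factor. It also yields the exact exponential rate of the distance studied in \cite{FR21}. When $\ell/N$ is not small, a gap of order $N/\gcd(N,\ell)$ remains, and we do not close it.

In Section \ref{sec:pair} we turn to pairwise costs. For $N\ge3$ they can force coefficients with the exponential rate in \eqref{eq:main2}. Under the strong repulsion assumed in \cite{Vo}, on the other hand, a Monge optimizer is known to exist for $N\equiv0,\pm1\pmod\ell$. We determine all pairs $(N,\ell)$ to which this conclusion extends.

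\section{Two Lower Bounds on Extremal Coefficients}\label{sec:lower}

Let $e_1,\dots,e_\ell$ be the unit vectors, and put $\sigma(h)=\langle h,\one\rangle$. The \emph{cofactor vector} $H\in\mathbb Z^\ell$ of configurations $n^1,\dots,n^{\ell-1}$ is defined by
\[
\langle H,y\rangle=\det(y,n^1,\dots,n^{\ell-1})\qquad(y\in\mathbb R^\ell).
\]
The divisibility used in part a) below is familiar from matrices with equal line sums \cite{Ne78}. The estimate of minors in part b) is a version of the one in \cite{FFP12}, for which we give a short direct proof.

\begin{lem}[hyperplanes spanned by configurations]\label{lem:normal}
Let $n^1,\dots,n^{\ell-1}\in\Conf$ be linearly independent, and let $h$ be orthogonal to them with $\sigma(h)>0$. Then
\[
\text{a)}\quad\frac{\sigma(h)}{\max_ih_i}\ge\frac{2g}{N^{\ell-1}+g},
\qquad\qquad
\text{b)}\quad\frac{\sigma(h)}{\|h\|_\infty}\ge\frac{\min\{g,q\}}{q^{\ell-1}} .
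\]
\end{lem}

\begin{proof}
a) We may rescale so that $h=\pm H$. The rows of the matrix $(\one,n^1,\dots,n^{\ell-1})$ add up to $(\ell,N,\dots,N)$. Hence $g$ divides its determinant, and $\sigma(h)\ge g$.

Each product $n^1_{i_1}\cdots n^{\ell-1}_{i_{\ell-1}}$ occurs at most once in the Leibniz expansions of $H_1,\dots,H_\ell$ taken together. Thus $\|h\|_1\le N^{\ell-1}$. The positive entries of $h$ sum to $(\|h\|_1+\sigma(h))/2$, so
\[
\frac{\sigma(h)}{\max_i h_i}\ge\frac{2\sigma(h)}{N^{\ell-1}+\sigma(h)}\ge\frac{2g}{N^{\ell-1}+g}.
\]

b) Let $S=\{i:h_i\ne0\}$ and $k=|S|-1$. For $k=0$ the ratio equals $1$, so assume $k\ge1$. A vector supported in $S$ and orthogonal to all $n^j$ is a multiple of $h$. The restrictions of the $n^j$ to $S$ therefore span the orthogonal complement of $h$ in $\mathbb R^S$. Choose a basis among them as the columns of a $(k+1)\times k$ matrix $M$. After rescaling, the nonzero entries of $h$ are, up to sign, the $k\times k$ minors of $M$.

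Any $j\ge1$ columns of $M$ have nonzero entries in more than $j$ rows. Otherwise they would span a coordinate subspace, and $h$ would vanish somewhere on $S$. So in every $j\times j$ submatrix some column has lost a positive entry, and has sum at most $q$. Laplace expansion along this column shows inductively that all $j\times j$ minors have modulus at most $q^j$. In particular $\|h\|_\infty\le q^k$.

If $k=\ell-1$, then $h=\pm H$ and $\sigma(h)\ge g$. If $k\le\ell-2$, then $\sigma(h)\ge1$ and the ratio is at least $q/q^{\ell-1}$.
\end{proof}

\begin{thm}[improved lower bounds]\label{thm:lower}
For all $N,\ell\ge2$,
\[
m(N,\ell)\ge\frac1\ell\max\left\{\frac{2g}{N^{\ell-1}+g},\ \frac{\min\{g,q\}}{q^{\ell-1}}\right\}.
\]
\end{thm}

\begin{proof}
Let $n^0$ lie in the support of an extremal coupling. Extend the support by vectors $Ne_i$ to a basis $n^0,\dots,n^{\ell-1}$ of $\mathbb R^\ell$. Choose $h$ orthogonal to $n^1,\dots,n^{\ell-1}$ with $\langle h,n^0\rangle>0$. By \eqref{eq:marg}, $x_{n^0}\langle h,n^0\rangle=N\sigma(h)$. Hence $\sigma(h)>0$ and $x_{n^0}\ge\sigma(h)/\max_ih_i$. Now apply Lemma \ref{lem:normal}.
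\end{proof}

For $\ell=2$ the first bound is exact. The configurations $(N,0)$ and $(\frac{N-g}2,\frac{N+g}2)$ with weights $\frac{2g}{N+g}$ and $\frac{2N}{N+g}$ form an extremal coupling, so
\begin{equation}\label{eq:two}
m(N,2)=\frac g{N+g}.
\end{equation}

\section{Sharp Asymptotics for Many Marginals}\label{sec:N}

To come close to equality in Lemma \ref{lem:normal} a), we need a cofactor vector with two entries near $\pm N^{\ell-1}/2$ whose entries nevertheless sum to exactly $\pm g$. All but two of our configurations will be \emph{chain configurations}
\[
z^i=qe_i+e_{i+1}.
\]
In this section $p=\ell-2$ and $\delta=(\ell/N)^{1/4}$. All implied constants are absolute, and $\delta$ is assumed to lie below a sufficiently small absolute constant. Note that $g\le\ell=\delta^4N$ and $N\ge\delta^{-4}$.

\begin{lem}[completing the chain]\label{lem:arith}
For $\ell\ge3$ and sufficiently small $\delta$ there are $u,w\in\Conf$ with
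\begin{gather}
\|u-Ne_p\|_1+\big\|w-\tfrac N2(e_{\ell-1}+e_\ell)\big\|_1=O(\delta N),\label{eq:shape}\\
\det(\one,z^1,\dots,z^{p-1},u,w)=\pm g.\label{eq:det}
\end{gather}
\end{lem}

\begin{proof}
\emph{Step 1: a criterion for \eqref{eq:det}.} Suppose that $\xi,\eta$ are coprime positive integers and that, for some integers $t$ and $Q_i$,
\begin{gather}
\xi u+\eta w+\sum_{i=1}^{p-1}Q_iz^i=t\one+ge_1,\label{eq:rel}\\
u_\ell-u_{\ell-1}=\eta,\qquad w_\ell-w_{\ell-1}=-\xi.\label{eq:diff}
\end{gather}
Choose integers $a,b$ with $a\eta-b\xi=1$, and put $y=au+bw$. Then $y_\ell-y_{\ell-1}=1$. Replacing $(u,w)$ by $(\xi u+\eta w,y)$ changes only the sign of the determinant in \eqref{eq:det}. By \eqref{eq:rel}, that determinant is therefore
\[
\pm g\det(\one,z^1,\dots,z^{p-1},e_1,y).
\]
The vectors $e_1,z^1,\dots,z^{p-1}$ form a basis of the lattice $\mathbb Z^p\times\{0\}^2$. So the last determinant equals $\pm(y_\ell-y_{\ell-1})=\pm1$, and \eqref{eq:det} holds.

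To arrange \eqref{eq:rel} we use the following elementary fact. Every integer $M\ge\xi\eta$ can be written as $\xi i+\eta j$ with integers $i,j\ge0$, and we may impose either one of the conditions $i<\eta$ and $j<\xi$.

\medskip\noindent
\emph{Step 2: the case $\ell=3$.} Choose $d\in\{1,2\}$ with $Nd\equiv g\pmod3$ and an odd integer $\xi\in[\delta N,2\delta N]$. Then $\eta=2\xi+d$ is coprime to $\xi$, and $t=(N(\xi+\eta)-g)/3$ is an integer exceeding $\xi\eta$. Write $t=\xi i+\eta j$ with $0\le i<\eta$. We have $j\le t/\eta\le N/2$ and $j=N/2+O(\delta N)$. The vectors
\[
u=(N-2i-\eta,\ i,\ i+\eta),\qquad w=(N-2j+\xi,\ j,\ j-\xi)
\]
lie in $\Conf$ and satisfy \eqref{eq:shape}, \eqref{eq:rel} and \eqref{eq:diff}.

\medskip\noindent
\emph{Step 3: parameters for $\ell\ge4$.} By B\'ezout's identity there are integers $s,\tau$ with
\begin{equation}\label{eq:bezout}
N\tau=\ell s+g,\qquad N\le s<2N .
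\end{equation}
Then $0<\tau\le2\ell$. Let $k=\lceil1/\delta\rceil$. We choose an integer $\xi$ coprime to $s$ such that
\[
d:=s-(k+2)\xi\in[20\delta^2N,\,40\delta^2N].
\]
To see that this is possible, note that $\xi$ may range over an interval of length $L\ge\delta^3N\ge N^{1/4}$. If $s$ has $\omega$ distinct prime factors, inclusion--exclusion gives at least $2^{-\omega}L-2^\omega$ integers coprime to $s$ in this interval. This number is positive for large $N$, because $4^\omega=O(s^{1/5})$.

Now put
\[
\eta=2\xi+d=s-k\xi,\qquad Q=\xi-g,\qquad R=d+3g-\tau .
\]
Then $\gcd(\xi,\eta)=\gcd(\xi,s)=1$, and for small $\delta$
\[
\tfrac12\delta N\le\xi\le2\delta N,\qquad \eta\le3\xi,\qquad 18\delta^2N\le R\le43\delta^2N .
\]
In particular $\xi\eta\le12\delta^2N^2$, which is less than both $Rq$ and $QN$. Hence there are nonnegative integers $i',j',i'',j''$ with
\[
Rq=\xi i'+\eta j',\quad j'<\xi,\qquad\qquad QN=\xi i''+\eta j'',\quad i''<\eta .
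\]
The numbers $i',j',i''$ are $O(\delta N)$. Since $Q/\eta=\frac12+O(\delta)$, we have $j''=N/2+O(\delta N)$.

\medskip\noindent
\emph{Step 4: the configurations for $\ell\ge4$.} Define
\begin{align*}
u&=k\one+e_1+i'e_{p-1}+u^*e_p+i''e_{\ell-1}+(i''+\eta)e_\ell,\\
w&=\one+j'e_{p-1}+w^*e_p+j''e_{\ell-1}+(j''-\xi)e_\ell,
\end{align*}
where the integers $u^*,w^*$ are determined by $\sigma(u)=\sigma(w)=N$. As $k\ell=O(\delta^3N)$, we get $u^*=N-O(\delta N)$ and $w^*=O(\delta N)$. This gives \eqref{eq:shape}. The only term whose sign is in doubt is $w^*$. From $j'<\xi$ and $j''\le\xi N/\eta$ we obtain
\[
w^*=N-\ell-j'-2j''+\xi\ge\frac{Nd}\eta-\ell\ge3\delta N-\delta^4N>0 .
\]
Thus $u,w\in\Conf$, and \eqref{eq:diff} holds by definition.

Set $t=s+QN$, $Q_i=Q$ for $i<p-1$, and $Q_{p-1}=Q-R$. Up to multiples of $e_p$,
\begin{align*}
\xi u+\eta w&=s\one+\xi e_1+Rq\,e_{p-1}+QN(e_{\ell-1}+e_\ell),\\
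\textstyle\sum_iQ_iz^i&=QN(e_1+\dots+e_{p-1})-Qe_1-Rq\,e_{p-1}.
\end{align*}
Since $\xi-Q=g$, equation \eqref{eq:rel} holds in all coordinates other than $p$. By \eqref{eq:bezout}, the coordinates of its left-hand side sum to
\[
N\big(\xi+\eta+(\ell-3)Q-R\big)=N(\tau+\ell Q)=\ell t+g .
\]
This is also the sum on the right-hand side, so \eqref{eq:rel} holds in coordinate $p$ as well.
\end{proof}

\begin{thm}[smallest coefficient for many marginals]\label{thm:N}
There are absolute constants $\varepsilon_0,C>0$ such that, for $2\le\ell\le\varepsilon_0N$,
\[
\left|\frac{\ell N^{\ell-1}}{2\gcd(N,\ell)}\,m(N,\ell)-1\right|\le C\Big(\frac\ell N\Big)^{1/4}.
\]
\end{thm}

\begin{proof}
The lower estimate follows from Theorem \ref{thm:lower}, since $g/N^{\ell-1}\le\ell/N$. For the upper estimate we may assume $\ell\ge3$ by \eqref{eq:two}. Take $u,w$ from Lemma \ref{lem:arith}, and let $H$ be the cofactor vector of $z^1,\dots,z^{p-1},u,w$. The linear map
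\[
\pi y=\Big(\sum_{i=1}^p(-q)^{i-p}y_i,\ y_{\ell-1},\ y_\ell\Big)\in\mathbb R^3
\]
annihilates $z^1,\dots,z^{p-1}$ and does not increase the $1$-norm. By \eqref{eq:shape},
\[
\pi u=N\big((1,0,0)+O(\delta)\big),\qquad \pi w=N\big((0,\tfrac12,\tfrac12)+O(\delta)\big).
\]
Using the $z^i$ to eliminate the first $p-1$ coordinates of $y$, $u$ and $w$ gives
\[
\langle H,y\rangle=\pm q^{p-1}\det(\pi y,\pi u,\pi w),
\]
with a sign independent of $y$. Moreover $q^{p-1}=N^{\ell-3}(1+O(\ell/N))$. So $H_{\ell-1}$ and $H_\ell$ have opposite signs, and both have modulus $(\frac12+O(\delta))N^{\ell-1}$.

By \eqref{eq:det} we can choose $h=\pm H$ with $\sigma(h)=g$. Let $j\in\{\ell-1,\ell\}$ be the index with $h_j>0$. The configurations $z^1,\dots,z^{p-1},u,w,Ne_j$ form a basis of $\mathbb R^\ell$, so we can write
\begin{equation}\label{eq:expand}
N\one=\sum_{i=1}^{p-1}x_iz^i+x_uu+x_ww+x_*Ne_j .
\end{equation}
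Pairing with $h$ yields
\[
x_*=\frac g{h_j}=(2+O(\delta))\frac g{N^{\ell-1}} .
\]

It remains to see that the other weights are positive. Apply $\pi$ to \eqref{eq:expand}. Since $\pi\one=(1,1,1)+O(\delta)$ and $x_*=O(\delta)$, the first two coordinates give $x_u=1+O(\delta)$ and $x_w=2+O(\delta)$. For $i<p$, coordinate $i$ of \eqref{eq:expand} now reads
\[
qx_i=N-x_{i-1}-O(\delta N),\qquad x_0:=0 .
\]
By induction $0<x_i\le2$. Thus \eqref{eq:expand} defines an extremal coupling, and $x_*/\ell$ is one of its coefficients.
\end{proof}

\section{The Exponential Rate for Many States}\label{sec:l}

The configurations $u,w$ above place particles on every site, which is impossible for $\ell>N$. We now complete the chain using only its last site and three or four further sites.

Let $N\ge3$ and $\ell\ge13$. Put $p=\ell-4$ if $N=3$ and $p=\ell-3$ otherwise, and let $G=\{p,\dots,\ell\}$. Table \ref{tab} lists configurations $y^1,\dots,y^{|G|-1}$ supported in $G$, numbers $\beta_i>\frac12$, and an integer vector $h$ on $G$.

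\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}\hline
$N$&$y^i$&$\beta_i$&$h$\\\hline
$3$&$(1,1,1,0,0)$&$2$&$(3,-1,-2,1,0)$\\
&$(0,1,0,1,1)$&$1$&\\
&$(0,0,1,2,0)$&$1$&\\
&$(0,0,0,0,3)$&$2/3$&\\\hline
$2k\ge4$&$(N-3,0,2,1)$&$1$&\\
&$(1,k,k-1,0)$&$2$&$\big(N,\frac{N^2-5N+2}2,-\frac{N^2-3N}2,0\big)$\\
&$(0,0,0,N)$&$q/N$&\\\hline
$2k+1\ge5$&$(N-5,1,3,1)$&$1$&\\
&$(2,k,k-1,0)$&$2$&$\big(N,\frac{N^2-8N+3}2,-\frac{N^2-6N+1}2,0\big)$\\
&$(0,0,0,N)$&$q/N$&\\\hline
\end{tabular}
\caption{The end of the chain, written in the coordinates $p,\dots,\ell$.}\label{tab}
\end{table}

In each case, direct computation shows that the $y^i$ are linearly independent and that
\begin{equation}\label{eq:gadget}
\sum_i\beta_iy^i=N\sum_{j\in G}e_j-e_p,\qquad\langle h,y^i\rangle=0,\qquad h_p=N,\qquad h_\ell=0 .
\end{equation}
Being orthogonal to a positive vector, $h$ takes both signs on $G$. We extend $h$ to $X$ by $h_i=N(-q)^{i-p}$ for $i<p$, so that it is also orthogonal to $z^1,\dots,z^{p-1}$. Finally, let $\epsilon=(-q)^{-(p-1)}$.

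\begin{prop}\label{prop:chain}
Let $y^0$ be a configuration supported in $G$ with $\epsilon\langle h,y^0\rangle>0$. Then $z^1,\dots,z^{p-1},y^0,\dots,y^{|G|-1}$ form the support of an extremal coupling, in which $y^0$ has weight $N\epsilon/\langle h,y^0\rangle$.
\end{prop}

\begin{proof}
The vectors $y^0,\dots,y^{|G|-1}$ form a basis of $\mathbb R^G$. Together with the $z^i$ they form a basis of $\mathbb R^\ell$. A coordinatewise check using \eqref{eq:gadget} gives
\[
\sum_{i=1}^{p-1}\big(1-(-q)^{-i}\big)z^i+\sum_{i\ge1}\beta_iy^i=N\one-\epsilon e_p ,
\]
and all weights on the left are positive. Write $e_p=\sum_{i\ge0}\theta_iy^i$ and add $\epsilon$ times this identity. The result is a solution of the equation in \eqref{eq:marg}.

Pairing with $h$ shows $\theta_0=N/\langle h,y^0\rangle$, so $y^0$ receives the stated positive weight. The integer matrix $(y^0,\dots,y^{|G|-1})$ has cofactors of modulus at most $N^4$. Hence $|\theta_i|\le N^4$ by Cramer's rule. Since $p-1\ge8$ and $q^2\ge\frac43N$, we get $|\epsilon\theta_i|\le(3/4)^4<\frac12$. So the weights $\beta_i+\epsilon\theta_i$ are positive too.
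\end{proof}

\begin{thm}[smallest coefficient for arbitrary parameters]\label{thm:l}
There is an absolute constant $C$ such that \eqref{eq:main2} holds for all $N,\ell\ge2$.
\end{thm}

\begin{proof}
The lower bound follows from Theorem \ref{thm:lower} and $\min\{g,q\}\ge g/2$.

The configurations $Ne_i$ with weights $1$ show that $m(N,\ell)\le1/\ell$. This settles $N=2$. For $\ell\le12$, Theorem \ref{thm:N} covers all but finitely many pairs $(N,\ell)$, and these are absorbed into $C$.

In the remaining cases apply Proposition \ref{prop:chain} with $y^0=Ne_j$, where $j\in G$ maximizes $\epsilon h_j$. The weight of $y^0$ is $|\epsilon|/|h_j|$. We always have $|h_j|\ge1$, and $|h_j|=N^2/2+O(N)$ by Table \ref{tab}. So $|h_j|\ge c_0N^2$ with an absolute constant $c_0>0$. Since $|\epsilon|\le2q^{-(\ell-4)}$, also for $N=3$, the weight is $O(q^{-(\ell-2)})$.
\end{proof}

The two sides of \eqref{eq:main2} agree up to an absolute constant if $N$ divides $\ell$, and up to a constant depending only on $N$ in general. The same arguments apply to
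\[
\Delta(N,\ell)=\min\big\{\operatorname{dist}(\bar n,\conv S):\ \emptyset\ne S\subseteq\Conf,\ \bar n\notin\conv S\big\},\qquad\bar n=\tfrac N\ell\one .
\]
This is the margin of polynomial scaling from \cite{FR21}. It measures how nearly uniform the marginal of a symmetric measure can be when its support carries no coupling.

\begin{coro}[exponential rate of the margin]
For all $N,\ell\ge2$,
\[
N\ell^{-3/2}q^{-(\ell-1)}\le\Delta(N,\ell)\le\sqrt2\,N\,m(N,\ell).
\]
In particular, $\Delta(N,\ell)^{1/\ell}\to1/(N-1)$ as $\ell\to\infty$ with $N$ fixed.
\end{coro}

\begin{proof}
Take an extremal coupling in which $n^0$ has coefficient $m=m(N,\ell)<1$, and let $S$ be the rest of its support. Then $\bar n=mn^0+(1-m)y$ with $y\in\conv S$, and $\bar n\notin\conv S$ by linear independence. The upper bound follows from $\|\bar n-y\|_2=m\|n^0-y\|_2\le\sqrt2Nm$.

Conversely, let $\bar n\notin\conv S$, and let $y$ be the nearest point of $\conv S$. It lies in the relative interior of $\conv S'$ for some affinely independent $S'\subseteq S$. By minimality, $\bar n$ is not in the affine hull of $S'$. All these points have coordinate sum $N$, so $S'\cup\{\bar n\}$ is linearly independent. Extend it to a basis by configurations. Let $f$ be normal to the $\ell-1$ basis vectors other than $\bar n$, with $\sigma(f)>0$. Then
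\[
\|\bar n-y\|_2\ge\frac{\langle f,\bar n\rangle}{\|f\|_2}\ge\frac{N\sigma(f)}{\ell^{3/2}\|f\|_\infty},
\]
and Lemma \ref{lem:normal} b) gives the lower bound. The limit follows from Theorem \ref{thm:l}.
\end{proof}

\section{Coefficients of Optimizers for Pairwise Costs}\label{sec:pair}

A \emph{pair-cost} has the form $c(i_1,\dots,i_N)=\sum_{a<b}v(i_a,i_b)$ with a symmetric potential $v:X^2\to\mathbb R$. Such costs see only the two-point marginal, and they cannot single out every extreme point \cite[Section 3]{Vo}. It is therefore a separate question whether they can force small coefficients.

The pair-cost of a configuration $n$ is
\[
\sum_{i<j}v(i,j)\,n_in_j+\sum_iv(i,i)\binom{n_i}2 .
\]
We use two observations.
\begin{enumerate}[1)]
\item Every polynomial in $n$ of degree at most two agrees on $\Conf$ with a pair-cost. Indeed, $qn_i=2\binom{n_i}2+\sum_{j\ne i}n_in_j$ and $1=\sum_in_i/N$.
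\item Let $E_1\ge0$ on a finite set, and let $E_2\ge0$ on the zero set of $E_1$. For small $\lambda>0$, the function $E_1+\lambda E_2$ is nonnegative and vanishes exactly where $E_1=E_2=0$.
\end{enumerate}

\begin{thm}[pair-costs attain the exponential rate]\label{thm:pair}
Let $N\ge3$ and $\ell\ge13$. There is a pair-cost for which every optimizer of \eqref{eq:OT} has a nonzero coefficient of size at most $N/(\ell(N-1)^{\ell-5})$.
\end{thm}

\begin{proof}
We keep the notation of Section \ref{sec:l}. Among the configurations allowed in Proposition \ref{prop:chain}, choose $y^0$ such that the nonzero integer $\kappa=\langle h,y^0\rangle$ has minimal modulus. Since $\langle h,e_p+qe_\ell\rangle=N$, we have $\kappa\le N$. Define
\[
f_i=(1-\kappa/N^2)h_i\quad(i\le p),\qquad f_i=h_i-\kappa/N\quad(i\ge p).
\]
The two formulas agree at $i=p$. Put
\[
E_1(n)=\sum_{i<p}\ \sum_{j>i+1}n_in_j,\qquad E_2(n)=\langle h,n\rangle\langle f,n\rangle .
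\]

A configuration satisfies $E_1(n)=0$ exactly if it is supported in some $\{i,i+1\}$ with $i<p$, or in $G$. In the first case $E_2(n)=(1-\kappa/N^2)\langle h,n\rangle^2$, with a positive prefactor. In the second case $E_2(n)=\langle h,n\rangle(\langle h,n\rangle-\kappa)$, which is nonnegative by the choice of $\kappa$.

By 1) and 2) there is thus a nonnegative pair-cost that vanishes on the support of the coupling from Proposition \ref{prop:chain}, and all of whose zeros satisfy $\langle h,n\rangle\in\{0,\kappa\}$. Every optimizer is supported on these zeros. Pairing \eqref{eq:marg} with $h$ shows that every optimizer gives the same total weight $N\sigma(h)/\kappa$ to the configurations with $\langle h,n\rangle=\kappa$. By Proposition \ref{prop:chain}, this weight is $N\epsilon/\kappa\in(0,Nq^{-(\ell-5)}]$.
\end{proof}

A Monge state is an average of $\ell$ equally weighted symmetrized Dirac measures, with repetitions allowed. For the cost in Theorem \ref{thm:pair}, an average of $K$ such measures can be optimal only if $K\ge\ell(N-1)^{\ell-5}/N$.

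We finally ask when repulsion restores integer weights. Let $v_+$ and $v_-$ be the largest and smallest off-diagonal values of $v$. We call $v$ \emph{strongly repulsive} if its diagonal is a constant
\[
B>v_++N^{\ell+1}\ell\,(v_+-v_-).
\]
By \cite[Theorem 5.2]{Vo}, every optimizer is then supported on configurations with entries in $\{\lfloor N/\ell\rfloor,\lceil N/\ell\rceil\}$. The case $2r=\ell$ below uses particle--hole symmetry at half filling, which appears in a transport context in \cite{DLN}.

\begin{thm}[when strong repulsion guarantees a Monge optimizer]\label{thm:monge}
Let $r\in\{0,\dots,\ell-1\}$ be the remainder of $N$ modulo $\ell$. Problem \eqref{eq:OT} has a Monge optimizer for every strongly repulsive $v$ if and only if $\min\{r,\ell-r\}\le2$ or $2r=\ell$.
\end{thm}

\begin{proof}
Only the configurations $\lfloor N/\ell\rfloor\one+\one_S$ with $|S|=r$ matter, where $\one_S$ is the indicator vector of $S\subseteq X$. The cost of such a configuration is $E(S)=\sum_{i<j,\ i,j\in S}v(i,j)$ plus an affine function of $\one_S$. Affine functions have the same mean under all couplings. So the problem becomes
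\begin{equation}\label{eq:red}
\text{Minimize }\sum_{|S|=r}x_SE(S)\quad\text{subject to}\quad\sum_Sx_S\one_S=r\one,\quad\sum_Sx_S=\ell,\quad x\ge0 .
\end{equation}
The off-diagonal values of $v$ are arbitrary, as $B$ can be chosen afterwards. Since $E(X\setminus S)-E(S)$ is affine in $\one_S$, taking complements identifies the problems for $r$ and $\ell-r$. We may thus assume $r\le\ell/2$.

For $r\le1$ there is only one feasible $x$, and it is integral. For $r=2$, regard $x$ as a symmetric matrix with zero diagonal. Then $x/2$ is doubly stochastic, hence a convex combination of permutation matrices $P$ with zero diagonal. So $x$ is a convex combination of the integral feasible points $P+P^T$, and an integral optimizer exists.

Let $2r=\ell$. Taking complements then preserves both feasibility and the objective value. The value of any feasible $x$ is therefore $\frac12\sum_Sx_S(E(S)+E(X\setminus S))$. Choose $S$ minimizing $E(S)+E(X\setminus S)$. Giving the integer weight $r$ to both $S$ and $X\setminus S$ is feasible and optimal.

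Now let $3\le r<\ell/2$. Split $X$ into three parts of sizes $2$, $r-1$ and $\ell-r-1\ge r$. Say that $S$ has type $(a,b,d)$ if it meets these parts in $a$, $b$ and $d$ sites. The quadratic functions $a(2-a)$ and $ad$ are nonnegative. They both vanish exactly if $a=0$ or the type is $(2,r-2,0)$. On these sets the function
\[
2b(r-1-b)-(r-2)a
\]
is nonnegative, and it vanishes exactly on the types
\[
(2,r-2,0),\qquad(0,r-1,1),\qquad(0,0,r).
\]
By 2), and by 1) with $r$ in place of $N$, we can choose $v$ such that $E\ge0$, with equality exactly on these three types.

Let $W_1,W_2,W_3$ be the total weights of these types in a feasible $x$ of value zero. Summing the constraint over each of the three parts gives
\[
W_1=r,\qquad W_2=\frac r{r-1},\qquad W_3=\ell-r-\frac r{r-1}>0 .
\]
Conversely, spreading these totals evenly over the sets of each type gives a feasible $x$ of value zero. Hence every optimizer of \eqref{eq:red} has $W_2=r/(r-1)\notin\mathbb Z$, and none is a Monge state.
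\end{proof}

In particular, strongly repulsive pair-costs have Monge optimizers for all $N$ when $\ell\le6$. This was anticipated in \cite{Vo} for $\ell=4,5$. It holds for $\ell=6$ too, despite the non-Monge extreme point exhibited there, and it first fails for $\ell=7$ and $N=3$.

Two questions remain open. The first is whether $m(N,\ell)$ has the order $\gcd(N,\ell)/(\ell(N-1)^{\ell-1})$ uniformly in both parameters. Theorems \ref{thm:N} and \ref{thm:l} establish this when $\ell\le\varepsilon_0N$ and when $N/\gcd(N,\ell)$ is bounded. The second is whether, for fixed $\ell\ge3$ and $N\to\infty$, pair-costs can force coefficients of the order $N^{-(\ell-1)}$ found in Theorem \ref{thm:N}.

\end{document}
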